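# Tight Bounds on the Number of Working Set Rounds for the Elastic Net and Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Large Elastic Net problems are commonly solved in rounds: fit the model on a working set of features, check all other features in parallel, and add those that violate the optimality conditions. For the Lasso with $n$ samples, which is a hard-margin support vector machine (SVM), a classical argument shows that $n$ rounds suffice. For the Elastic Net, which is an SVM with squared hinge loss, that argument gives only the number of selected features, which can far exceed $n$. We determine the worst case. Every $O(1+\mathrm{df})$ rounds divide the objective gap by $\mathrm{df}+2$, where $\mathrm{df}\le n$ is the degrees of freedom of the solution. Accuracy $\varepsilon$ therefore takes $O(n+n\log(1/\varepsilon)/\log n)$ rounds, whatever the number of features and their conditioning. We construct normalized data sets on which this is tight, and on which exact termination takes $p/2$ rounds with $p$ features and only seven samples. For the ordinary hinge loss in dimension $d$ the worst case is $\Theta(d\log(1/\varepsilon))$, and no convex loss is worse.

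## 1 Introduction

The Elastic Net [1] is a standard tool for feature selection when the number of features $p$ is much larger than the number of samples $n$. Solvers for this setting avoid optimizing over all features at once. They solve the problem on a working set, test the optimality conditions of the remaining features, add the violators, and repeat. A loop of this kind accompanies the screening rules in *glmnet* [2, 3].

The test is one matrix-vector product and suits parallel hardware well. The rounds, however, must run one after another, so it is natural to ask how many there can be.

Zhou et al. [4] reduce the Elastic Net to an SVM with squared hinge loss on $2p$ points in $\mathbb R^n$, whose support vectors are the selected features. Their reduction extends Jaggi's equivalence between the Lasso and the hard-margin SVM [5]. For a hard margin, an argument of Clarkson [6] settles the question: each round finds a new support vector, and $n$ support vectors determine the solution. With a soft margin the second statement fails. Indeed, the Elastic Net was designed in part to select more than $n$ features. Does the dimension still control the number of rounds?

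In this paper we show that it controls the rate of convergence, although it alone does not bound the time to exact termination. Our contributions are the following: 1. we prove a convergence rate that depends only on the degrees of freedom of the solution, and deduce that $O(n)$ rounds give the exact solution for noisy responses with polynomially bounded parameters; 2. we construct Elastic Net problems that match this rate up to constant factors in the number of rounds; 3. we determine the worst case for general convex losses, and show that the hinge loss is slower than the squared hinge loss by a factor logarithmic in the dimension.

## 2 Notation and Background

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. We write $\mathbf x_i$ and $\mathbf z_i$ for the $i$th *columns* of $\mathbf X$ and $\mathbf Z$, and $\mathbf Z_S$ for the columns indexed by $S$.

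**Elastic Net.** Given $\mathbf X\in\mathbb R^{n\times p}$, $\mathbf y\in\mathbb R^n$ and $\lambda_1,\lambda_2>0$, the Elastic Net solution $\boldsymbol\beta^*$ minimizes
$$\tfrac12\|\mathbf X\boldsymbol\beta-\mathbf y\|^2+\lambda_1\|\boldsymbol\beta\|_1+\tfrac{\lambda_2}{2}\|\boldsymbol\beta\|^2 .\tag{1}$$
The budget form replaces the $\lambda_1$ term by the constraint $\|\boldsymbol\beta\|_1\le t$. The Lasso is the case $\lambda_2=0$.

**SVM with squared hinge loss.** Let the columns of $\mathbf Z\in\mathbb R^{d\times m}$ be the inputs multiplied by their labels. The SVM without bias minimizes $\frac12\|\mathbf w\|^2+C\sum_i(1-\mathbf z_i^\top\mathbf w)_+^2$. Its dual is
$$\min_{\boldsymbol\alpha\ge0}\ D(\boldsymbol\alpha)=\tfrac12\|\mathbf Z\boldsymbol\alpha\|^2+\tfrac{\lambda_2}{2}\|\boldsymbol\alpha\|^2-\mathbf q^\top\boldsymbol\alpha ,\tag{2}$$
with $\mathbf q=\mathbf 1$ and $\lambda_2=1/(2C)$. When the budget is tight, the reduction in [4] solves the budget form by taking $\mathbf Z=[\mathbf X,-\mathbf X]-\mathbf y\mathbf 1^\top/t$. The positive and negative parts of $\boldsymbol\beta^*$ are then the two halves of $t\boldsymbol\alpha^*/\mathbf 1^\top\boldsymbol\alpha^*$.

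We allow arbitrary $\mathbf q$. Then (2) also covers (1), with $\mathbf Z=[\mathbf X,-\mathbf X]$ and $\mathbf q=\mathbf Z^\top\mathbf y-\lambda_1\mathbf 1$. For both forms of the Elastic Net, $d=n$.

**Working sets.** Call $\mathbf c=\mathbf q-\mathbf Z^\top\mathbf Z\boldsymbol\alpha$ the *scores* of $\boldsymbol\alpha$. The solution $\boldsymbol\alpha^*$ and its scores $\mathbf c^*$ are characterized by $\lambda_2\alpha^*_i=(c^*_i)_+$ for all $i$.

> **Algorithm 1.** Choose any index set $W_0$. In round $k=0,1,2,\dots$:
> 1. Let $\boldsymbol\alpha^k$ solve (2) among vectors supported in $W_k$, and let $\mathbf c^k$ be its scores.
> 2. Find the violators $V_k=\{i\notin W_k: c_i^k>0\}$. Stop if there are none.
> 3. Choose $W_{k+1}\supseteq W_k\cup V_k$.

For (1), a feature is a violator when $|\mathbf x_i^\top(\mathbf y-\mathbf X\boldsymbol\beta^k)|>\lambda_1$ outside the working set, and its two signed copies enter together. The *plain* method adds nothing else. The sets $V_k$ are pairwise disjoint, and
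$$\lambda_2\alpha_i^k=(c_i^k)_+\qquad\text{for all } i\notin V_k.\tag{3}$$

We track the gap and the part of the solution that is still missing,
$$\Delta_k=D(\boldsymbol\alpha^k)-D(\boldsymbol\alpha^*),\qquad \mu_k=\sum_{i\notin W_k}(\alpha_i^*)^2 .$$
Both are nonincreasing, and we set them to zero after the algorithm stops.

**Degrees of freedom.** Let $S$ be the support of $\boldsymbol\alpha^*$ and define
$$\mathrm{df}=\operatorname{tr}\big[\mathbf Z_S\mathbf Z_S^\top(\mathbf Z_S\mathbf Z_S^\top+\lambda_2\mathbf I)^{-1}\big]\le\min(d,|S|).$$
For (1) this is the usual unbiased estimate of the degrees of freedom of the Elastic Net [7]. The reduction in [4] changes $\mathbf Z_S$ by a matrix of rank one. By interlacing of singular values, this raises $\mathrm{df}$ by at most one.

## 3 Bounding the Number of Rounds

In this section we first derive the following bound, then draw its consequences and turn to other losses.

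**Theorem 1.** *For every instance of (2), every run of Algorithm 1, and all integers $j,k\ge0$ with $k+1>3\,\mathrm{df}$,*
$$\Delta_{j+k}\ \le\ \frac{3}{k+1-3\,\mathrm{df}}\cdot\frac{\lambda_2\mu_j}{2}\ \le\ \frac{3\,\Delta_j}{k+1-3\,\mathrm{df}} .$$

Since $W_0$ is arbitrary, we may take $j=0$. Dividing $D$ by $\lambda_2$, we may also take $\lambda_2=1$ in the proof. We show that a round with a large gap either collects a large part of $\mu_0$ or uses up a third of a degree of freedom.

**The gap in one round.** Define
$$\mathbf u_k=\mathbf Z(\boldsymbol\alpha^*-\boldsymbol\alpha^k),\qquad \mathbf b_k=\sum_{i\in V_k}\alpha_i^*\mathbf z_i,\qquad \nu_k=\sum_{i\in V_k}(\alpha_i^*)^2,\qquad B_k=\mathbf b_k^\top\mathbf u_k .$$
Fix $k$ and put $e_i=\mathbf z_i^\top\mathbf u_k=c_i^k-c_i^*$. For $i\notin V_k$, equation (3) gives
$$h_i:=(\alpha_i^k-\alpha_i^*)\,e_i=\big((c_i^k)_+-(c_i^*)_+\big)(c_i^k-c_i^*)\ \ge\ (\alpha_i^k-\alpha_i^*)^2 .$$
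We have $\|\mathbf u_k\|^2=\sum_i(\alpha_i^*-\alpha_i^k)e_i$, and $\boldsymbol\alpha^k$ vanishes on $V_k$. Hence
$$B_k=\|\mathbf u_k\|^2+\sum_{i\notin V_k}h_i .\tag{4}$$

The gradient of $D$ at $\boldsymbol\alpha^*$ has entries $(c_i^*)_-$. Expanding around $\boldsymbol\alpha^*$ gives, for any $\lambda_2$,
$$\Delta_k=\tfrac12\|\mathbf u_k\|^2+\sum_i\Big[(c_i^*)_-\,\alpha_i^k+\tfrac{\lambda_2}2(\alpha_i^k-\alpha_i^*)^2\Big].\tag{5}$$
With $\lambda_2=1$, the bracket is at most $h_i$ for $i\notin V_k$. This is clear if its first term vanishes, and otherwise $h_i=\alpha_i^k(\alpha_i^k+(c_i^*)_-)$. For $i\notin W_k$ the bracket equals $(\alpha_i^*)^2/2$. Therefore
$$\mu_k/2\ \le\ \Delta_k\ \le\ B_k+\nu_k/2 .\tag{6}$$

**Counting rounds.** For $\theta>0$ let $J=\{k:\nu_k\le\theta\le B_k\}$. We claim that
$$|J|\le3\,\mathrm{df}.\tag{7}$$

Put $\mathbf G=\sum_{j\in J}\mathbf b_j\mathbf b_j^\top$ and fix $k\in J$. For $i\in S\setminus V_k$ we have $c_i^*=\alpha_i^*$. Thus $h_i=e_i^2$ if $e_i\ge-\alpha_i^*$, and $h_i=\alpha_i^*|e_i|$ otherwise. In both cases
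$$(\alpha_i^*e_i)^2\le h_i\big((\alpha_i^*)^2+h_i\big).$$

For $j\in J\setminus\{k\}$ let $H_j=\sum_{i\in V_j\cap S}h_i$. The sets $V_j$ are disjoint, so (4) gives $\|\mathbf u_k\|^2+\sum_{j}H_j\le B_k$. By the Cauchy–Schwarz inequality,
$$(\mathbf b_j^\top\mathbf u_k)^2\le\Big(\sum_{i\in V_j\cap S}\alpha_i^*|e_i|\Big)^2\le H_j(\nu_j+H_j)\le2B_kH_j .$$
Summing over $j$ and using $\theta\le B_k$, we obtain
$$\mathbf u_k^\top(\mathbf G+\theta\mathbf I)\mathbf u_k\le B_k^2+2B_k\sum_{j}H_j+\theta\|\mathbf u_k\|^2\le3B_k^2 .$$
A second application of Cauchy–Schwarz yields
$$\mathbf b_k^\top(\mathbf G+\theta\mathbf I)^{-1}\mathbf b_k\ \ge\ \frac{(\mathbf b_k^\top\mathbf u_k)^2}{\mathbf u_k^\top(\mathbf G+\theta\mathbf I)\mathbf u_k}\ \ge\ \frac13 .$$
Summing over $k\in J$ gives $|J|/3\le\operatorname{tr}[\mathbf G(\mathbf G+\theta\mathbf I)^{-1}]$.

Finally, $\mathbf b_j\mathbf b_j^\top\preceq\nu_j\sum_{i\in V_j\cap S}\mathbf z_i\mathbf z_i^\top$, so $\mathbf G/\theta\preceq\mathbf Z_S\mathbf Z_S^\top$. The ordered eigenvalues of these two matrices obey the same inequality, and $x/(x+1)$ is increasing. The trace is thus at most $\mathrm{df}$, which proves (7).

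**Convergence rate.** Suppose $\Delta_k>0$ and take $\theta=\frac23\Delta_k$. By (6), each round $s\le k$ either has $\nu_s>\theta$ or belongs to $J$. Since $\sum_s\nu_s\le\mu_0$,
$$k+1\le\frac{3\mu_0}{2\Delta_k}+3\,\mathrm{df}.$$
Together with the left inequality in (6), this proves Theorem 1. ∎

Return to general $\lambda_2$. Let $\phi\ge\mathrm{df}$, for example $\phi=d$, and set $L=\lceil6\phi\rceil+5$. Theorem 1 shows that every $L$ rounds divide the gap by $\phi+2$, and that for integers $a\ge1$
$$\Delta_{aL}\le\tfrac12\lambda_2\mu_0\,(\phi+2)^{-a},\qquad \tfrac12\lambda_2\mu_0\le\min\big(\Delta_0,\ \tfrac12\lambda_2\|\boldsymbol\alpha^*\|^2\big).\tag{8}$$
For $0<\varepsilon<1$, the gap is therefore at most both $\varepsilon\Delta_0$ and $\varepsilon\lambda_2\|\boldsymbol\alpha^*\|^2$ after
$$O\Big((1+\phi)\Big(1+\frac{\log(1/\varepsilon)}{\log(\phi+2)}\Big)\Big)\ \text{ rounds.}\tag{9}$$

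**Exact feature selection.** Suppose $\boldsymbol\alpha^*\neq\mathbf 0$ and let $R=\|\boldsymbol\alpha^*\|/\min_{i\in S}\alpha_i^*$. For the Elastic Net, $R$ is the ratio of $\|\boldsymbol\beta^*\|$ to the smallest nonzero $|\beta_i^*|$. By (8) and $\lambda_2\mu_k/2\le\Delta_k$, we have $\mu_{aL}\le\|\boldsymbol\alpha^*\|^2(\phi+2)^{-a}$. Once $(\phi+2)^a>R^2$, no index of $S$ can be missing. The algorithm therefore stops with the exact solution by round
$$L\Big(1+\Big\lfloor\frac{2\log R}{\log(\phi+2)}\Big\rfloor\Big).\tag{10}$$

**Noisy responses.** Noise keeps $R$ small. Fix $\lambda_1,\lambda_2$ and any $\mathbf X$ with unit columns, and let $\mathbf y$ be Gaussian with arbitrary mean and covariance $\sigma^2\mathbf I$.

Let $\operatorname{soft}$ denote soft thresholding at $\lambda_1$. The residual $\mathbf r$ of (1) satisfies $\lambda_2\boldsymbol\beta^*=\operatorname{soft}(\mathbf X^\top\mathbf r)$, so
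$$\mathbf y=\mathbf r+\mathbf X\operatorname{soft}(\mathbf X^\top\mathbf r)/\lambda_2 .$$
The right side is the gradient of a convex function of $\mathbf r$, and it is $\kappa$-Lipschitz for $\kappa=1+p/\lambda_2$. Co-coercivity of such gradients gives $(\mathbf y-\mathbf y')^\top(\mathbf r-\mathbf r')\ge\|\mathbf y-\mathbf y'\|^2/\kappa$. Hence $\mathbf x_i^\top\mathbf r$ grows at rate at least $1/\kappa$ as $\mathbf y$ moves in direction $\mathbf x_i$.

On every line in that direction, the event $0<|\beta_i^*|\le\tau$ thus has length at most $2\kappa\lambda_2\tau$. Its probability is at most $\tau(p+\lambda_2)/\sigma$. A union bound and $\lambda_2\|\boldsymbol\beta^*\|^2\le\|\mathbf y\|^2$ show that, with probability at least $1-\delta$, either $\boldsymbol\beta^*=\mathbf 0$ or
$$R\le\frac{p(p+\lambda_2)\|\mathbf y\|}{\delta\sigma\sqrt{\lambda_2}} .$$
Whenever this quantity is polynomial in $n$, (10) with $\phi=n$ gives exact termination in $O(n)$ rounds, however many features are selected.

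**Other losses.** Let $F=Q+\sum_if_i$, where $Q$ and $f_i\ge0$ are finite convex functions on $\mathbb R^d$. In round $k$, let $\mathbf w_k$ minimize $F_k=Q+\sum_{i\in W_k}f_i$, and let $V_k=\{i\notin W_k:f_i(\mathbf w_k)>0\}$. Assume that all minima are attained, and put $\Delta_k=\min F-\min F_k$. For the squared hinge SVM, these definitions agree with the earlier ones by duality.

**Theorem 2.** *In this setting $\Delta_{j+2d+2}\le\Delta_j/2$ for all $j$.*

Again take $j=0$, and suppose that $\Delta_{2d+2}>\Delta_0/2$. The optimality condition for $F$ supplies affine functions $\psi_i\le f_i$ such that $Q+\sum_i\psi_i\ge\min F$ everywhere. Put $\Psi_j=\sum_{i\in V_j}\psi_i$. Evaluating at $\mathbf w_k$, where $f_i$ vanishes for $i\notin W_k\cup V_k$, gives
$$\Psi_k(\mathbf w_k)\ge\Delta_k+\sum_{i\notin V_k}(f_i-\psi_i)(\mathbf w_k).$$
Moreover,
$$\sum_{j\ne k}\sum_{i\in V_j}f_i(\mathbf w_k)\le F_k(\mathbf w_k)-F_0(\mathbf w_k)\le\Delta_0-\Delta_k .$$
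Since $|\psi_i|\le(f_i-\psi_i)+f_i$, for $k\le2d+2$ we get
$$\sum_{j\ne k}|\Psi_j(\mathbf w_k)|\le\Psi_k(\mathbf w_k)+\Delta_0-2\Delta_k\le\Psi_k(\mathbf w_k).$$
The matrix with entries $\Psi_j(\mathbf w_k)/\Psi_k(\mathbf w_k)$, $0\le j,k\le2d+2$, has absolute column sums at most 2, so its eigenvalues have modulus at most 2. Its rank is at most $d+1$, because the $\Psi_j$ are affine. Its trace $2d+3$ is therefore at most $2d+2$, a contradiction. ∎

**Cost of a round.** A round for (1) costs one restricted solve and $O(np)$ parallelizable operations. Because $W_0$ is arbitrary, the growth of the working set can be limited by sampling, as in [6]. Put each feature in $W_0$ independently with probability $\pi$.

As $\mathbf r$ ranges over $\mathbb R^n$, there are at most $(2p+1)^n$ sets $\{i:|\mathbf x_i^\top\mathbf r|>\lambda_1\}$. By the Chernoff bound, such a set of size $s$ has fewer than $\pi s/2$ sampled members with probability at most $e^{-\pi s/8}$. At the residual of round $k$, the set contains all violators, and its sampled members are selected by $\boldsymbol\beta^k$. With probability at least $1-\delta$, all rounds therefore satisfy
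$$|V_k|\le\pi^{-1}\max\big\{2\|\boldsymbol\beta^k\|_0,\ 8n\ln(2p+1)+8\ln(1/\delta)\big\}.$$

## 4 Related Work

Working sets have a long history in SVM training [8, 9] and in sparse regression [2, 3]. Jin et al. [10] prove finite convergence of an active set method for the Elastic Net. Johnson and Guestrin [11] guarantee a prescribed amount of progress per round, by adding every constraint whose boundary meets a suitably chosen region. Our bounds apply when only violators are added.

The closest result is Clarkson's [6]. For (2) it says that a suboptimal iterate has a violator in $S$, because the direction towards $\boldsymbol\alpha^*$ is a descent direction. Algorithm 1 thus stops by round $|S|$. Balcázar et al. [12] bring Clarkson's technique to soft-margin SVMs, with bounds that grow with the inverse of the soft-margin parameter. Krishnan et al. [13] combine it with random projections for almost separable data. Theorem 1 replaces the support size by the degrees of freedom. We know of no earlier rate for Algorithm 1 with a soft margin that depends only on the dimension. Cutting plane methods have such rates and have been applied to SVMs [14], but they choose their query points for that purpose.

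The quantities summed in the proof of (7) are ridge leverage scores [15]. The last step of Theorem 2 is the rank bound of Fan and Hoffman [16]. In the next section we prescribe the iterates first and then fit a problem to them, an approach familiar from the worst-case analysis of first-order methods [17].

## 5 Worst-Case Data Sets and Conclusion

In this section we show that the bounds of Section 3 are tight, first for the Elastic Net and then for the hinge loss.

**Theorem 3.** *Let $n\ge7$ and $A\ge1$ be integers, and put $N=n-6$, $T=AN$ and $K=500N^4$. There is an instance of (1) with $n$ samples, a centered response and $p=2T+2$ centered unit-norm features on which the plain method, started from $W_0=\emptyset$, stops in round $p/2$. Moreover,*
$$\Delta_T>K^{-6(A-1)}\lambda_2\|\boldsymbol\beta^*\|^2\qquad\text{and}\qquad R<7NK^{3(A-1)} .$$

The data set has three kinds of features. The $T$ *chain* features are discovered one per round. Each of $T$ *decoys* is selected in a single round, where it stands in for the undiscovered part of the chain. Two *anchors* are selected in every round after round 0.

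**A low-rank table.** Divide $1,\dots,T$ into $A$ epochs by writing $j=a_jN+o_j$, with $0\le a_j<A$ and $1\le o_j\le N$. Chain feature $j$ will have optimal coefficient $\xi_j=K^{-3a_j}$.

Put $M=60N^2$. Let $\mathbf U$ be the $N\times N$ matrix with entries 2 above the diagonal, 0 below it, and $U_{oo}=(M+2)(N+1-o)$. Its entries are at most $\bar U=62N^3$, and $K\ge8N\bar U$. Define
$$E_{jk}=\xi_k\big(K^{a_j-a_k}\,U_{o_jo_k}-2K^{2(a_j-a_k)}\big).$$
This table has rank at most $N+1$, so $E_{jk}=\mathbf f_j^\top\mathbf g_k$ for some $\mathbf f_j,\mathbf g_k\in\mathbb R^{N+1}$. The definition gives three facts.

* Within the epoch of $k$, we have $E_{jk}=0$ for $j<k$, $E_{kk}>0$, and $E_{jk}=-2\xi_k$ for $j>k$. These entries sum to $M(N+1-o_k)\xi_k$.
* If $a_j=a_k+\ell$ with $\ell\ge1$, then $-2K^{2\ell}\xi_k\le E_{jk}\le-K^{2\ell}\xi_k$.
* If $a_j=a_k-\ell$ with $\ell\ge0$, then $|E_{jk}|\le\bar UK^{-\ell}\xi_k$.

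In particular,
$$\xi_j+E_{jk}>0\ \text{ for } j\le k,\qquad \xi_j+E_{jk}<0\ \text{ for } j>k.\tag{11}$$

Append a zero column $E_{j,T+1}=0$, with $\mathbf g_{T+1}=\mathbf 0$, and define
$$\delta_j^k=\begin{cases}-E_{jk}&j<k,\\ \xi_j&j\ge k,\end{cases}\qquad \sigma_k=\sum_j\delta_j^k,\qquad\Gamma_{ks}=\sum_j\delta_j^kE_{js}.$$
Note that $\sigma_{T+1}=0$. We claim that for $k\le T$ and all $s\in\{1,\dots,T+1\}\setminus\{k\}$,
$$\xi_k/2\le\sigma_k\le2N\xi_k,\qquad \Gamma_{kk}-\Gamma_{ks}\ge(M-2)\xi_k^2 .\tag{12}$$

The epoch of $k$ contributes $(N+1-o_k)\xi_k$ to $\sigma_k$. The other epochs satisfy
$$\sum_{j:\,a_j\ne a_k}|\delta_j^k|\le N\xi_k\sum_{\ell\ge1}\big(K^{-3\ell}+\bar UK^{-\ell}\big)\le\frac{4N\bar U}{K}\,\xi_k\le\frac{\xi_k}2,\tag{13}$$
which gives the bounds on $\sigma_k$. To estimate $\Gamma_{ks}$ for $s\le T$ we distinguish three cases.

1. *$a_s=a_k$, including $s=k$.* This epoch contributes $M(N+1-o_s)\xi_k^2$ if $s\ge k$, and a negative amount if $s<k$. The other epochs contribute at most $N\xi_k^2\sum_{\ell\ge1}(2K^{-\ell}+\bar U^2K^{-2\ell})\le\xi_k^2$ in absolute value.
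2. *$a_s>a_k$.* Here $|E_{js}|\le\xi_s$ if $a_j\le a_k$, and $|E_{js}|\le2K^{2\ell}\xi_s$ if $a_j=a_k+\ell$ with $\ell\geq1$. Hence $|\Gamma_{ks}|\le(2N+4N/K)\xi_k\xi_s\le\xi_k^2$.
3. *$a_s=a_k-\ell$ with $\ell\ge1$.* All terms with $j\ge k$ are negative, and the term $j=k$ is at most $-K^{2\ell}\xi_k\xi_s$. The remaining nonzero terms have $a_j<a_k$, so $|E_{js}|\le\bar UK^{2\ell-2}\xi_s$. By (13), $\Gamma_{ks}<0$.

Together with $\Gamma_{k,T+1}=0$, these cases prove (12).

**Construction of the features.** We work in $\mathbb R^{N+1}\oplus\mathbb R^3$ and use four vectors of the second summand:
$$\mathbf v_0=\big(-\tfrac12,\tfrac12,\tfrac1{\sqrt2}\big),\quad\mathbf v_1=(1,0,0),\quad\mathbf v_2=(0,1,0),\quad\mathbf v_\perp=(-1,1,-\sqrt2).$$
The first three have unit norm, and their inner products with $\mathbf v_\perp$ are $0,-1,1$. The anchors are $\mathbf v_1$ and $\mathbf v_2$.

For a small $\eta>0$ put $\lambda_2=\eta^3$. Define chain features $\mathbf x_j$, auxiliary vectors $\boldsymbol\rho_k$ and decoys $\mathbf x_k'$ by
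$$\mathbf x_j=\eta\mathbf f_j+\sqrt{1-\eta^2\|\mathbf f_j\|^2}\;\mathbf v_0,\qquad \boldsymbol\rho_k=\mathbf g_k/\eta+\zeta_k\mathbf v_\perp,$$
$$\sigma_k\mathbf x_k'=\sum_j\delta_j^k\mathbf x_j+\zeta_k(\mathbf v_1-\mathbf v_2)-\lambda_2\boldsymbol\rho_k\qquad(k\le T).\tag{14}$$

The scalar $\zeta_k$ normalizes the decoy. Write $\zeta_k=z\sigma_k$. As $\eta\to0$, the decoy tends to $\mathbf v_0+z(\mathbf v_1-\mathbf v_2)$, uniformly for bounded $z$. The squared norm of this limit is $1-2z+2z^2$, which crosses 1 at $z=1$. By the intermediate value theorem we can choose $\zeta_k$ so that $\|\mathbf x_k'\|=1$ and $\zeta_k\to\sigma_k$. Set $\zeta_{T+1}=0$, so that $\boldsymbol\rho_{T+1}=\mathbf 0$.

Let $\mathbf X$ collect these $2T+2$ unit vectors. For $1\le k\le T+1$, define $\boldsymbol\beta^k$ to have coefficient

* $\xi_j-\delta_j^k$ on chain feature $j$,
* $6N-\zeta_k$ on $\mathbf v_1$ and $N+\zeta_k$ on $\mathbf v_2$,
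* $\sigma_k$ on decoy $k$ (if $k\le T$) and zero on all other decoys.

These vectors are nonnegative for small $\eta$. With $\boldsymbol\beta^*=\boldsymbol\beta^{T+1}$, equation (14) says that $\mathbf X(\boldsymbol\beta^*-\boldsymbol\beta^k)=\lambda_2\boldsymbol\rho_k$.

**Correctness.** Consider first problem (2) with $\mathbf Z=\mathbf X$ and $\mathbf q=\mathbf c^*+\mathbf X^\top\mathbf X\boldsymbol\beta^*$. Here we set $c_i^*=\lambda_2\beta_i^*$ for chain features and anchors, and $c_i^*=\lambda_2(\sigma_k-\boldsymbol\rho_k^\top\mathbf x_k')$ for decoy $k$. The scores of $\boldsymbol\beta^s$ are $\mathbf c^s=\mathbf c^*+\lambda_2\mathbf X^\top\boldsymbol\rho_s$.

Divided by $\lambda_2$, the score of chain feature $j$ is $\xi_j+E_{js}$, that of an anchor equals its coefficient, and that of decoy $k$ is $\sigma_k+(\boldsymbol\rho_s-\boldsymbol\rho_k)^\top\mathbf x_k'$. The last expression equals $\sigma_k$ when $s=k$. By (14),
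$$\sigma_k\,\boldsymbol\rho_s^\top\mathbf x_k'=\Gamma_{ks}-2\zeta_k\zeta_s-\lambda_2\boldsymbol\rho_s^\top\boldsymbol\rho_k\ \longrightarrow\ \Gamma_{ks}-2\sigma_k\sigma_s\qquad(\eta\to0).$$
For $s\ne k$, the score of decoy $k$ multiplied by $\sigma_k/\lambda_2$ therefore tends to
$$3\sigma_k^2-2\sigma_k\sigma_s-(\Gamma_{kk}-\Gamma_{ks})\ \le\ (12N^2-M+2)\,\xi_k^2\ \le\ -46N^2\xi_k^2.\tag{15}$$

Let $W_s$ consist of the anchors, all decoys and the chain features $j<s$. For small $\eta$, (11) and (15) show that $\boldsymbol\beta^s$ satisfies the optimality conditions on $W_s$. If $s\le T$, chain feature $s$ has positive score and all later ones have negative score. The vector $\boldsymbol\beta^*$ solves the full problem.

It remains to check round 0, whose scores are $\mathbf c^0=\mathbf q$. As $\eta\to0$ we have $\mathbf c^*\to\mathbf 0$ and $\mathbf X\boldsymbol\beta^*\to\Xi\mathbf v_0+6N\mathbf v_1+N\mathbf v_2$, where $\Xi=\sum_j\xi_j\le2N$. The scores tend to $\Xi-5N/2<0$ for chain features, to $5N/2$ for decoys, and to $6N-\Xi/2$ and $N+\Xi/2$ for the anchors. Round 0 thus adds exactly $W_1$, and the plain method runs through $W_1,\dots,W_{T+1}$.

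Finally, $\|\boldsymbol\beta^*\|^2\le39N^2$, and the smallest nonzero coefficient is $\xi_T=K^{-3(A-1)}$. This gives the bound on $R$. Keep only the term of decoy $T$ in (5), and use (15) with $s=T+1$. For small $\eta$ we obtain
$$\Delta_T\ge45N^2\lambda_2\xi_T^2>K^{-6(A-1)}\lambda_2\|\boldsymbol\beta^*\|^2 .$$
We now fix such an $\eta$.

**The response vector.** Choose $\lambda_1>\max_{i,s}|c_i^s|$ and let $\gamma_i=q_i+\lambda_1$. For a small $\omega>0$, replace every column $\mathbf x_i$ of $\mathbf X$, of all three kinds, by the unit vector
$$\big(\sqrt{1-\omega^2\gamma_i^2}\;\mathbf x_i,\ \omega\gamma_i\big),\qquad\text{and put}\quad \mathbf y=(\mathbf 0,1/\omega).$$
The inner products with $\mathbf y$ are exactly $\gamma_i$, and the Gram matrix tends to the old one as $\omega\to0$. Up to an additive constant, (1) depends only on these quantities.

In the limiting problem, the correlation of feature $i$ with the residual at $\boldsymbol\beta^s$ is $\lambda_1+c_i^s>0$. The optimality conditions and violators of (1) are therefore those found above. Restricted minimizers and their values depend continuously on the Gram matrix, because $\lambda_2>0$. All scores outside the working sets are nonzero, and the decoy scores at the optimum are negative. Hence, for small $\omega$, the working sets, the support of the solution and both strict inequalities persist.

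The data lie in $\mathbb R^{N+5}$. An isometry onto the hyperplane $\mathbf 1^\perp\subset\mathbb R^{N+6}$ centers them, which proves Theorem 3. ∎

**Evaluation.** Take $A=1+\lfloor\log(1/\varepsilon)/(6\log K)\rfloor$ and compare with (9). For $n\ge7$ and $0<\varepsilon<1$, the worst-case number of rounds needed to reach a gap of $\varepsilon\lambda_2\|\boldsymbol\beta^*\|^2$ is
$$\Theta\Big(n+\frac{n\log(1/\varepsilon)}{\log n}\Big).$$
Likewise, (10) is tight. Among instances whose ratio is at most a given $R\ge7n$, exact termination takes $\Theta(n\log R/\log n)$ rounds in the worst case. With $n=7$ and growing $A$, we see that no function of $n$ alone bounds the stopping time.

The same working sets occur in the SVM of [4]. All $\boldsymbol\beta^s$ with $s\geq1$ have the same L1 norm $t=\Xi+7N$. Use this budget and start from the positive copies of $W_1$. Let $\boldsymbol\alpha$ be a restricted SVM solution, and let $\boldsymbol\beta=t\boldsymbol\alpha/\mathbf 1^\top\boldsymbol\alpha$ have residual $\mathbf r$. The SVM scores are
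$$\frac{\mathbf 1^\top\boldsymbol\alpha}{t}\big(\pm\mathbf x_i^\top\mathbf r-\lambda\big),\qquad\text{where }\ \lambda=\frac{\mathbf y^\top\mathbf r}{t}-\frac{t}{\mathbf 1^\top\boldsymbol\alpha}.$$
So $\boldsymbol\beta$ minimizes the ridge objective on the working set subject to $\boldsymbol\beta\ge0$ and $\mathbf 1^\top\boldsymbol\beta=t$, with multiplier $\lambda$. On $W_s$, this minimizer and its multiplier tend to $\boldsymbol\beta^s$ and $\lambda_1$ as $\omega\to0$. For small $\omega$, the SVM therefore also discovers one chain feature per round.

**Hinge loss.** The standard SVM minimizes $\frac12\|\mathbf w\|^2+C\sum_i(1-\mathbf z_i^\top\mathbf w)_+$. We show that it attains the rate of Theorem 2.

**Theorem 4.** *For all $N,A\ge1$ there are a hinge loss SVM with $6AN$ points in dimension $2N+1$ and an initial working set for which the plain method has $\Delta_k\ge17^{-k/N}\Delta_0>0$ for all $0\le k<AN$.*

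We keep the notation $T,a_j,o_j$ and number the rounds from 1. The table is now
$$E_{jk}=\tau_k\,(1+a_k-a_j)\,3^{a_k-a_j}\ \text{ if } o_j=o_k,\qquad E_{jk}=0\ \text{ otherwise},$$
with a zero column $T+1$. Put $\Gamma_{ks}=\sum_{j\ge k}E_{js}$. Since $\sum_{\ell\ge1}(\ell-1)3^{-\ell}=\frac14$, we can choose $\tau_k>0$ so that $\Gamma_{kk}=16^{-k/N}$, and then $\tau_k\le\frac43\Gamma_{kk}$.

The table has rank at most $2N$, so $E_{jk}=\mathbf f_j^\top\mathbf g_k$ in $\mathbb R^{2N}$ with $\mathbf g_{T+1}=\mathbf 0$. Its entries are nonnegative for $j<k$, positive for $j=k$ and nonpositive for $j>k$. Hence $\Gamma_{ks}\le0$ for $s<k$ and for $s=T+1$. For $k<s\le T$,
$$\Gamma_{ks}\le\Gamma_{ss}\Big(1+\tfrac43\sum_{\ell=1}^{\lfloor(s-k)/N\rfloor}6^\ell\Big)\le11^{(s-k)/N}\,\Gamma_{ss}<\Gamma_{kk}.$$

Put $\mathbf w^*=\sum_j\mathbf f_j$, $\mathbf w_k=\mathbf w^*-\eta\mathbf g_k$ and $\mathbf f_k'=\sum_{j\ge k}\mathbf f_j-\eta\mathbf g_k$. Consider
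$$F(\mathbf w)=\tfrac12\|\mathbf w\|^2+\sum_{j=1}^T\big((\mathbf w^*-\mathbf w)^\top\mathbf f_j\big)_++\sum_{k=1}^T\big((\mathbf w_k-\mathbf w)^\top\mathbf f_k'\big)_+ ,$$
whose two sums are the chain and the decoys.

At $\mathbf w_s$, the argument of chain term $j$ is $\eta E_{js}$. The argument of decoy $k$ is zero if $s=k$. Otherwise it is $\eta(\Gamma_{ks}-\Gamma_{kk})+O(\eta^2)$, which is negative for small $\eta$. For $s\le T$, the identity $\mathbf w_s=\sum_{j<s}\mathbf f_j+\mathbf f_s'$ therefore certifies that $\mathbf w_s$ is optimal for the decoys and the chain terms $j<s$. Its only violator is chain term $s$. Similarly, $\mathbf w^*$ minimizes $F$. The gap in round $s$ is $\eta\Gamma_{ss}-\eta^2\|\mathbf g_s\|^2/2$, which gives the claimed ratios for small $\eta$.

To obtain an SVM, write each term of $F$ as $(q_i-\mathbf z_i^\top\mathbf w)_+$ and set $C=1/(4T)$. Replace the term by the point $(\omega\mathbf z_i,\,1-C\omega^2q_i)$, and add $4T$ copies of $(\mathbf 0,1)$ to the data and to the initial working set. At $(C\omega\mathbf w_s,1)$, all old arguments are multiplied by $C\omega^2$, and the new points lie on the margin.

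Give multiplier $C$ to the terms in the certificate above, of which there are at most $T$. This settles the first $2N$ coordinates of the optimality condition. For small $\omega$, these terms contribute a number in $[0,1]$ to the last coordinate. The multipliers of the new points can have any total in $[0,1]$, so they supply the remainder. Thus $(C\omega\mathbf w_s,1)$ are the iterates, and all gaps are multiplied by $C^2\omega^2$. ∎

### 5.1 Discussion

The three margins behave differently under the same algorithm: 1. a hard margin gives the exact solution within $d$ rounds; 2. the squared hinge loss, and with it the Elastic Net, gains a factor polynomial in $d$ every $O(d)$ rounds; 3. the hinge loss gains only a constant factor in the worst case. Theorem 1 depends on $\mathbf Z$ only through its Gram matrix, so it also applies to kernel SVMs.

Our bounds count rounds rather than total running time. They assume that restricted problems are solved exactly, that all violators are added, and that nothing is removed. The data sets of Theorem 3 have nearly collinear features and a value of $\lambda_2$ that depends on $n$ and $p$. We leave open the worst-case stopping time for normalized features when $\lambda_2$ is held fixed.
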